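\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}

\title{Worst Case Horizons in Zero-Sum Asymmetric Repeated Games with $d$ Uninformed Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum repeated game with incomplete information on one side, security strategies for $N$ stages are given by linear programs whose size is linear in the number $d$ of the uninformed player's actions and exponential in $N$. This paper asks how large $N$ must be for the $N$-stage value to be within $\epsilon$ of all longer ones, with no bound on the number of states or of the informed player's actions. We treat finite games with full monitoring and payoffs in $[0,1]$. For $d$ and $1/\epsilon$ above absolute constants, the worst case horizon has three regimes. It is $d^{\Theta(1/\epsilon)}$ when $\epsilon\ge d^{-1/3}$. It lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\ln^{3/2}(d/\epsilon))$ when $\epsilon\le d^{-1/2}$. It is $\epsilon^{-\Theta(d)}$ when $\epsilon\le e^{-d}$. In particular, for fixed $d$ the worst case rate in the Aumann--Maschler theorem is $N^{-\Theta(1/d)}$. The upper bounds yield approximated security strategies for both players, and the lower bounds come from network interdiction games. The same bounds hold for Blackwell approachability, with expected stage payoffs, over all normed spaces.
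\end{abstract}

\section{Introduction}

An attacker who can jam one of a few channels may face a network with an enormous number of configurations and routes. The network knows its configuration, and the attacker sees only the routes that are used. This is a zero-sum repeated game with incomplete information on one side \cite{AM}, in which the only small object is the action set of the uninformed player.

Li and Shamma \cite{LS} showed that the size $d$ of this set is cheap in computation. Their linear programs (LPs) for the $N$-stage game are linear in $d$. The expensive parameter is the horizon, which enters exponentially, and their strategies for discounted games are built from truncated games whose length grows with the players' patience. It is therefore important to know which horizon is long enough to stand for all longer ones. This paper studies that horizon as a function of $d$ and of the accuracy alone.

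The classical answers involve the state set $K$. The $N$-stage value converges at rate $N^{-1/2}$ \cite{AM}, and this order is attained with two states \cite{Zamir}. Neyman \cite{Neyman} proved the tight bound $O(\sqrt{\ln|K|/N})$. Sandomirskiy \cite{Sand} showed that convergence can be slower with countably many states, and that the classical formula for the limit can fail with a continuum of states. In his examples both players have infinitely many actions. If both action sets $A$ and $B$ are finite, the error is $O(\sqrt{|A||B|/N})$, a bound announced by Neyman; see \cite[Remark 3.1]{Sand}. These results do not cover the case in which only $d=|B|$ is bounded. In the dual problem, Blackwell approachability \cite{Blackwell}, the standard rates depend in the same way on the dimension or the geometry of the payoff space \cite{RST,Dann}.

We first study sufficient horizons. The classical proof bounds the variation of the belief, which is of no use when $K$ is unrestricted. We work instead with the uninformed player's loss as a function of his mixed action. It is a submartingale of convex functions in $d$ variables. Our main upper bound says that such a process needs to change its approximate minimizer only $\exp(C\sqrt d\ln^{3/2}(d/\epsilon))$ times, although a net of mixed actions has exponentially many points. The proof splits time recursively and compares the upper and lower convex envelopes of the losses on each piece. It borrows the cooling schedule of simulated annealing from \cite{LV,KV}, and it uses a uniform version of L\'epingle's variation inequality \cite{Lepingle}. For coarse accuracy we prove the bound $O(\ln d/\ln N)$. This part adapts the harmonic weights and the Hilbert transform estimate that Fishelson and Mohri \cite{FM} introduced for calibration and applied to approachability; see also \cite{Sharp}. In calibration the transform acts on the opponent's outcomes, and here it acts on the uninformed player's responses.

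We then study necessary horizons, by means of two interdiction games. The first reveals information on many time scales, as do the lower bounds for swap regret in \cite{DDFG,PR}. It matches the coarse bound and shows that the power $\sqrt d$ cannot be lowered. The second uses rare, large changes of payoff to cancel old information. It shows that for fixed $d$ the worst case rate is $N^{-\Theta(1/d)}$. Thus for large $d$ there is no bound of the form $C(d)/\sqrt N$.

Section II gives the model and the main theorem. Section III proves the upper bounds and derives strategies from them. Section IV constructs the interdiction games. Section V lists what is left open.

\section{Finite Stage Games and Their Horizons}

\noindent\textbf{Notation.} For a finite set $S$, $\Delta(S)$ is the set of probability vectors on $S$. The unit vectors are $e_b$, the Euclidean norm is $|\cdot|$, and $x^+=\max(x,0)$. An \emph{interval} is a nonempty set of consecutive stages. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

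\subsection{Setup}

A game consists of finite sets $K,A,B$, a payoff function $M:K\times A\times B\to[0,1]$, and a prior $p\in\Delta(K)$. We write $d=|B|\ge2$. A state $k$ is drawn from $p$ and told only to player 1, the informed maximizer. At each stage $t$ she chooses $a_t\in A$, and player 2, the uninformed minimizer, simultaneously chooses $b_t\in B$. Actions are public and payoffs are not observed.

The game $\Gamma_N(p)$ pays the expected average of $M(k,a_t,b_t)$ over $N$ stages, and its value is $v_N(p)$. The discounted game $\Gamma_\lambda(p)$ gives stage $t$ the weight $\lambda(1-\lambda)^{t-1}$. For $q\in\Delta(K)$ and $y\in\mathbb R^B$, let
\begin{align*}
M^q(a,y)&=\sum_{k,b}q^kM(k,a,b)y_b,\\
u(q)&=\min_{y\in\Delta(B)}\max_{a\in A}M^q(a,y).
\end{align*}
We write $M^k$ when $q$ is the point mass at $k$. The least concave majorant of $u$ is $\cav u$.

\begin{proposition}[\cite{AM,Sorin}]\label{prop:AM}
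The sequence $v_N(p)$ is nonincreasing and converges to $\cav u(p)$.
\end{proposition}

Following \cite{LS}, a strategy is called \emph{$H^B$ independent} if it ignores the past actions of player 2.

\begin{proposition}[\cite{LS}]\label{prop:LS}
Both players have $H^B$ independent security strategies in $\Gamma_N(p)$, given by LPs with $O((|K|+d)|A|^{N+1})$ variables and constraints. Moreover, $v_N(p)=\min_{z\in\mathcal Z_N}\ip pz$. Here $\mathcal Z_N$ is the polyhedron of all $z\in\mathbb R^K$ for which there are maps $y_t:A^{t-1}\to\Delta(B)$ with
\[
\frac1N\sum_{t=1}^NM^k\big(a_t,y_t(a_1,\ldots,a_{t-1})\big)\le z^k
\]
for every $k$ and every sequence $a_1,\ldots,a_N$.
\end{proposition}

\subsection{The worst case horizon}

Define
\begin{align*}
\err(N,d)&=\sup\{v_N(p)-\cav u(p)\},\\
n(\epsilon,d)&=\min\{N:\err(N,d)\le\epsilon\},
\end{align*}
where the supremum is over all games with $|B|=d$. The error is nonincreasing in $N$ by Proposition \ref{prop:AM}. It is nondecreasing in $d$, because actions can be duplicated.

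\begin{theorem}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge8$ and $0<\epsilon\le\epsilon_0$, the horizon $n=n(\epsilon,d)$ satisfies
\begin{align}
\ln n&\le C\min\Big\{\frac{\ln d}{\epsilon},\ \sqrt d\,\ln^{3/2}\frac d\epsilon,\ d\ln\frac1\epsilon\Big\},\label{eq:up}\\
\ln n&\ge c\min\Big\{\frac1\epsilon,\sqrt d\Big\}\ln(2+\epsilon^2d),\label{eq:low1}\\
\ln n&\ge c\min\Big\{\ln\frac1\epsilon,\ d\Big\}\ln\frac1\epsilon.\label{eq:low2}
\end{align}
Consequently:
\begin{enumerate}[(i)]
\item if $\epsilon\ge d^{-1/3}$, then $n=d^{\Theta(1/\epsilon)}$;
\item if $\epsilon\le d^{-1/2}$, then $c\sqrt d\le\ln n\le C\sqrt d\ln^{3/2}(d/\epsilon)$;
\item if $\epsilon\le e^{-d}$, then $n=\epsilon^{-\Theta(d)}$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) determine the exponent up to an absolute constant. Part (ii) determines it up to logarithmic factors whenever $1/\epsilon$ is polynomial in $d$. The proof is completed in Section \ref{sec:proof}.

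\section{Sufficient Horizons}

\subsection{The uninformed player's excess loss}

Fix an $H^B$ independent security strategy $\sigma$ of player 1 in $\Gamma_N(p)$. It determines the law of $(k,a_1,\ldots,a_N)$, whatever player 2 does. Let $\F_t$ be generated by $a_1,\ldots,a_t$, and let $p_t$ be the conditional law of $k$ given $\F_t$. Define
\[
U_N=u(p_N),\qquad U_t=\max\{u(p_t),\E[U_{t+1}|\F_t]\}.
\]
This is a supermartingale with values in $[0,1]$. It is a martingale until the first time $T$ at which $U_T=u(p_T)$. Hence
\begin{equation}\label{eq:snell}
U_0=\E\,u(p_T)\le\cav u(p).
\end{equation}
We will bound $v_N(p)-U_0$, which bounds the error and also produces a strategy for player 1. The \emph{excess loss} at $y\in\mathbb R^B$ is
\[
f_t(y)=\Big(\max_{a\in A}M^{p_t}(a,y)-U_t\Big)^+ .
\]

\begin{lemma}\label{lem:loss}
Each $f_t$ is convex, nondecreasing in every coordinate, and $1$-Lipschitz for $\|\cdot\|_1$. On $\Delta(B)$ it takes values in $[0,1]$ and vanishes at an $\F_t$-measurable point $\theta_t$. For each $y$, the process $f_t(y)$ is a submartingale. Finally, if each $y_t\in\Delta(B)$ is $\F_{t-1}$-measurable, then
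\begin{equation}\label{eq:reply}
v_N(p)-U_0\le\frac1N\sum_{t=1}^N\E f_t(y_t).
\end{equation}
\end{lemma}

\begin{proof}
The function $f_t$ is a maximum of affine functions with gradients in $[0,1]^B$. This and $U_t\ge0$ give the regularity and the range. An optimal mixed action $\theta_t$ in the matrix game $M^{p_t}$ is a zero, since $U_t\ge u(p_t)$. Each process $M^{p_t}(a,y)-U_t$ is a submartingale, and maxima preserve this property.

The sequence $(y_t)$ is a strategy of player 2. Against $\sigma$, its payoff at stage $t$ is
\[
\E M^k(a_t,y_t)=\E M^{p_t}(a_t,y_t)\le U_0+\E f_t(y_t).
\]
Since $\sigma$ guarantees $v_N(p)$, averaging gives (\ref{eq:reply}).
\end{proof}

\subsection{Two direct bounds}

\begin{theorem}\label{thm:direct}
For all $d\ge2$ and $N\ge1$,
\[
v_N(p)-U_0\le\min\Big\{6N^{-1/d},\ \frac{C\ln d}{\ln(N+1)}\Big\}.
\]
\end{theorem}

\begin{proof}
For the first bound, let $\delta=5N^{-1/d}$. We may assume $\delta\le1$. Take a $\delta$-net $Y\subset\Delta(B)$ for $\|\cdot\|_1$ with $|Y|\le(5/\delta)^{d-1}$, and let $y_t\in Y$ be nearest to $\theta_{t-1}$. Then $f_{t-1}(y_t)\le\delta$. The conditional drift of $f_t(y)$ is nonnegative for every $y$, so
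\[
\E f_t(y_t)\le\delta+\sum_{y\in Y}\E[f_t(y)-f_{t-1}(y)].
\]
Summing over $t$ and using (\ref{eq:reply}) gives the bound $\delta+|Y|/N\le6N^{-1/d}$.

For the second bound we use harmonic weights, as in \cite{FM}. Let $G_s=M(k,a_s,\cdot)\in[0,1]^B$ and $\gamma_s=\E\min_b\E[G_s(b)|\F_{s-1}]$. The stagewise best reply to $\sigma$ shows that $Nv_N(p)\le\sum_s\gamma_s$. We have
\begin{align*}
\E\ip{G_s}{\theta_t}&\ge\gamma_s&&\text{if }t<s,\\
\E\ip{G_s}{\theta_t}&=\E M^{p_t}(a_s,\theta_t)\le U_0&&\text{if }t\ge s.
\end{align*}
Put $\theta_t=\theta_0$ for $1-N\le t<0$ and $\theta_t=\theta_N$ for $N<t\le2N$. Put $\theta_t=0$ for all remaining integers. With $D_s=\sum_{r=1}^N(\theta_{s-r}-\theta_{s+r})/r$, the two inequalities give
\begin{equation}\label{eq:harm}
N\big(v_N(p)-U_0\big)\sum_{r=1}^N\frac1r\le\sum_{s=1}^N\E\|D_s\|_1 .
\end{equation}
The vector $D_s$ differs from $(\mathsf H\theta)_s=\sum_{t\ne s}\theta_t/(s-t)$ by fewer than $N$ terms, each of norm at most $1/N$. For $1<q\le2$ with conjugate exponent $q'$, the operator $\mathsf H$ has norm at most $2q'$ on $\ell^q(\mathbb Z)$ \cite{BK}. Apply this in each coordinate, and use H\"older's inequality and $\|\theta_t\|_q\le1$:
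\[
\sum_{s=1}^N\|(\mathsf H\theta)_s\|_1\le(Nd)^{1/q'}\,2q'\,(3N)^{1/q}.
\]
For $q'=2+\ln d$ this is at most $CN\ln d$, and (\ref{eq:harm}) gives the claim.
\end{proof}

For $d=2$ the first bound has the optimal order $N^{-1/2}$, by the example in \cite{Zamir}. At accuracy $1/d$, however, both bounds require $\exp(Cd\ln d)$ stages.

\subsection{A subexponential bound}

We now show that the stages can be divided into few intervals, on each of which all the $f_t$ have a common approximate zero.

\subsubsection{The variation of the excess loss}

For a real sequence $x_0,\ldots,x_N$, let
\[
\var(x)=\max_{t_0\le\cdots\le t_m}\Big(\sum_{i=1}^m|x_{t_i}-x_{t_{i-1}}|^3\Big)^{1/3},
\]
where $m$ is arbitrary. This is a seminorm. Let $\mathcal D=\{y\ge0:\|y\|_1\le2\}$ and $\Lambda=\sup_{y\in\mathcal D}\var(f_\cdot(y))$.

\begin{lemma}\label{lem:var}
$\E\Lambda^3\le Cd$.
\end{lemma}

\begin{proof}
Fix $y\in\mathcal D$ and $\eta=2^{-j}$ with $j\ge1$. The submartingale $X_t=f_t(y)$ has values in $[0,2]$. Let $T_0=0$, and let $T_{i+1}$ be the first later stage at which $|X_t-X_{T_i}|\ge\eta$. Let $J$ be the number of these jumps up to stage $N$.

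Since $X$ is a nonnegative submartingale, stopping times $S\le S'\le N$ satisfy
\[
\E[(X_{S'}-X_S)^2|\F_S]\le\E[X_{S'}^2-X_S^2|\F_S].
\]
By telescoping, at any $T_i$ the conditional expected number of further jumps is at most $4/\eta^2$. Put $h=8/\eta^2$. Repeated use of Markov's inequality gives $\mathbf P[J\ge ih]\le2^{-i}$.

Take an $\eta$-net of $\mathcal D$ for $\|\cdot\|_1$ with at most $(5/\eta)^d$ points, and let $J_\eta$ be the largest value of $J$ on the net. A union bound gives
\[
\E J_\eta\le h\big(d\log_2(5/\eta)+3\big).
\]
Suppose $|f_t(y)-f_s(y)|\ge4\eta$ for some $y\in\mathcal D$ and $s<t$. At the nearest net point the difference is at least $2\eta$, so that point has a jump in $(s,t]$. Therefore a sum in the definition of $\var(f_\cdot(y))$ has at most $J_\eta$ increments of size in $[4\eta,8\eta)$. Hence $\Lambda^3\le\sum_\eta(8\eta)^3J_\eta$, and the expectation of this sum is at most $Cd\sum_jj2^{-j}$.
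\end{proof}

\subsubsection{Convex envelopes}

The next two lemmas concern a fixed realization of $f_0,\ldots,f_N$. Fix $0<\epsilon\le1/2$ and put $r=\epsilon/d$. Let $g_t(y)$ be the average of $f_t$ over the cube $y+[0,r]^B$. The function $g_t$ is convex and continuously differentiable, and
\begin{equation}\label{eq:smooth}
f_t\le g_t\le f_t+\epsilon .
\end{equation}
For an interval $I$, let $\overline g_I=\max_{t\in I}g_t$. Let $\underline g_I$ be the largest convex function on $\Delta(B)$ that lies below every $g_t$ with $t\in I$. On $\Delta(B)$, for $J\subset I$,
\[
0\le\underline g_I\le\underline g_J\le\overline g_J\le\overline g_I\le2 .
\]

\begin{lemma}\label{lem:split}
Let $W=d(5\Lambda/r)^3$. For every $\delta>0$ and every probability measure $\nu$ on $\Delta(B)$ with a density, each interval can be partitioned into at most $1+W/\delta^3$ intervals $J$ that satisfy
\[
\int(\overline g_J-\underline g_J)\,d\nu\le\delta .
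\]
\end{lemma}

\begin{proof}
For $y\in\Delta(B)$, the tangent plane of $g_t$ at $y$ has the value
\[
\psi_t(y,b)=g_t(y)+\ip{\nabla g_t(y)}{e_b-y}
\]
at the vertex $e_b$. A partial derivative of $g_t$ is $1/r$ times the difference of the averages of $f_t$ over two opposite faces of the cube, and the cube lies in $\mathcal D$. Since $\var$ is a seminorm and $\|e_b-y\|_1\le2$,
\[
\var(\psi_\cdot(y,b))\le\Lambda+4\Lambda/r\le5\Lambda/r .
\]
Let $\omega_J(y)=\max_b\max_{s,t\in J}|\psi_s(y,b)-\psi_t(y,b)|$. It follows that
\begin{equation}\label{eq:super}
\sum_i\omega_{J_i}(y)^3\le W
\end{equation}
for any intervals $J_i$ that overlap only at endpoints.

The affine function $z\mapsto\sum_bz_b\min_{t\in J}\psi_t(y,b)$ on $\Delta(B)$ lies below every $g_t$ with $t\in J$, and hence below $\underline g_J$. At $z=y$ it is at least $g_t(y)-\omega_J(y)$ for each $t\in J$. Thus $\overline g_J-\underline g_J\le\omega_J$.

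Now cut the given interval, from left to right, into maximal intervals $J$ with $\int\omega_J^3\,d\nu\le\delta^3$. This is possible because $\omega_J=0$ for a single stage. Each piece has the required property by Jensen's inequality. Each piece except the last violates the bound when the next stage is added. The enlarged pieces overlap only at endpoints, so there are at most $W/\delta^3$ of them by (\ref{eq:super}).
\end{proof}

\subsubsection{Annealing}

Lemma \ref{lem:split} controls the envelopes only on average, while the approximate zeros may occupy an exponentially small volume. We therefore apply it repeatedly, with measures that concentrate more and more on low values. For a bounded convex function $\phi$ on $\Delta(B)$ and $\beta>0$, let
\[
Z(\phi,\beta)=\int_{\Delta(B)}e^{-\beta\phi(y)}\,dy,
\]
where $dy$ is the uniform probability measure. For $0<\eta<1$ and $\beta^\pm=(1\pm\eta)\beta$,
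\begin{equation}\label{eq:Z}
1\le\frac{Z(\phi,\beta^+)Z(\phi,\beta^-)}{Z(\phi,\beta)^2}\le(1-\eta^2)^{-(d-1)}.
\end{equation}
The left inequality is Cauchy--Schwarz. The right one is the standard estimate behind the schedules in \cite{LV,KV}. To see it, identify $\Delta(B)$ with a convex body in $\mathbb R^{d-1}$. Then $\beta^{d-1}Z(\phi,\beta)$ is a constant times the integral of $\exp(-\beta\phi(x/\beta))$ over $x\in\beta\Delta(B)$. The integrand, extended by zero, is jointly log-concave in $(x,\beta)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, and (\ref{eq:Z}) follows.

\begin{lemma}\label{lem:anneal}
Let $\ell=\ln(d/\epsilon)$. Suppose that $\ell\le d$ and $\Lambda^3\le Cd/\epsilon$. Then $\{1,\ldots,N\}$ can be partitioned into at most $\exp(C\sqrt d\,\ell^{3/2})$ intervals $I$ such that
\[
\min_{y\in\Delta(B)}\max_{t\in I}f_t(y)\le3\epsilon .
\]
\end{lemma}

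\begin{proof}
Call $I$ \emph{$\beta$-tight} if $Z(\overline g_I,\beta)\ge\frac12Z(\underline g_I,\beta)$. Every interval is $\frac13$-tight, since $e^{-2/3}>\frac12$. Put $\eta=\frac12\sqrt{\ell/d}\le\frac12$, so that the right side of (\ref{eq:Z}) is at most $e^\ell$.

Let $I$ be $\beta$-tight. Apply the left inequality of (\ref{eq:Z}) to $\overline g_I$ and the right one to $\underline g_I$:
\begin{align}
Z(\overline g_I,\beta^+)&\ge\frac{Z(\overline g_I,\beta)^2}{Z(\overline g_I,\beta^-)}
\ge\frac{Z(\underline g_I,\beta)^2}{4Z(\underline g_I,\beta^-)}\nonumber\\
&\ge\tfrac14e^{-\ell}Z(\underline g_I,\beta^+).\label{eq:cool}
\end{align}
Split $I$ by Lemma \ref{lem:split}, with $\delta=e^{-\ell}/(4\beta^+)$ and with $\nu$ of density proportional to $e^{-\beta^+\underline g_I}$. For each piece $J$, the inequalities $1-e^{-x}\le x$ and $\underline g_J\ge\underline g_I$ give
\begin{align*}
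Z(\underline g_J,\beta^+)-Z(\overline g_J,\beta^+)
&\le\beta^+\!\int(\overline g_J-\underline g_J)e^{-\beta^+\underline g_I}dy\\
&\le\beta^+\delta\,Z(\underline g_I,\beta^+).
\end{align*}
By (\ref{eq:cool}), this is at most $Z(\overline g_I,\beta^+)\le Z(\overline g_J,\beta^+)$. So every piece is $\beta^+$-tight.

Start from $\beta=\frac13$ and repeat this step on all pieces until $\beta\ge(d/\epsilon)^2=e^{2\ell}$. There are at most $C\ell/\eta\le C\sqrt{d\ell}$ rounds. In each round both $W$ and $1/\delta$ are at most $e^{C\ell}$, so the number of intervals is multiplied by at most $e^{C\ell}$. This gives the stated count.

Let $I$ be a final interval and take $t\in I$. On the set $(1-\epsilon)\theta_t+\epsilon\Delta(B)$, which has measure $\epsilon^{d-1}$, convexity and (\ref{eq:smooth}) give $\underline g_I\le g_t\le2\epsilon$. Therefore
\[
e^{-\beta\min\overline g_I}\ge Z(\overline g_I,\beta)\ge\tfrac12\epsilon^{d-1}e^{-2\beta\epsilon}\ge\epsilon^de^{-2\beta\epsilon}.
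\]
Hence $\min\overline g_I\le2\epsilon+d\ln(1/\epsilon)/\beta\le3\epsilon$. The claim follows because $f_s\le\overline g_I$ for all $s\in I$.
\end{proof}

\subsubsection{The performance analysis}

The partition in Lemma \ref{lem:anneal} depends on the whole play. Player 2 does not need to know it, because projected gradient descent with a constant step has small regret on every interval \cite{Zink}.

\begin{theorem}\label{thm:sqrt}
Let $d\ge2$ and $0<\epsilon\le1/2$. If $\ln N\ge C\sqrt d\ln^{3/2}(d/\epsilon)$, then $v_N(p)-U_0\le\epsilon$.
\end{theorem}

\begin{proof}
It suffices to prove the bound $5\epsilon$ and then replace $\epsilon$ by $\epsilon/5$. If $\ell>d$, the hypothesis gives $N\ge(6/\epsilon)^d$, and Theorem \ref{thm:direct} applies. Assume $\ell\le d$.

Let $\alpha=\epsilon/d$ and fix any $y_1\in\Delta(B)$. Let $y_{t+1}$ be the Euclidean projection of $y_t-\alpha\xi_t$ onto $\Delta(B)$, where $\xi_t\in[0,1]^B$ is a subgradient of $f_t$ at $y_t$. Then $y_t$ is $\F_{t-1}$-measurable. For every $y\in\Delta(B)$,
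\[
f_t(y_t)-f_t(y)\le\frac{|y_t-y|^2-|y_{t+1}-y|^2}{2\alpha}+\frac{\alpha d}2 .
\]
On any interval $I$, these terms sum to at most $1/\alpha+\epsilon|I|/2$.

By Lemma \ref{lem:var}, $\Lambda^3\le Cd/\epsilon$ with probability at least $1-\epsilon$. On this event, Lemma \ref{lem:anneal} provides at most $S=\exp(C\sqrt d\,\ell^{3/2})$ intervals, each with a common point at which $f_t\le3\epsilon$. Thus
\[
\frac1N\sum_{t=1}^Nf_t(y_t)\le3\epsilon+\frac\epsilon2+\frac{dS}{\epsilon N}\le4\epsilon
\]
once $N\ge2dS/\epsilon^2$. Outside this event the average is at most $1$. Now apply (\ref{eq:reply}).
\end{proof}

\subsection{Approximated security strategies}

Choose a horizon $n$ for which Theorem \ref{thm:direct} or Theorem \ref{thm:sqrt} gives $v_n(p)-U_0\le\epsilon$. This choice depends only on $\epsilon$ and $d$.

\begin{algorithm}\label{alg}
Strategies for long games from the $n$-stage LPs.
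\begin{enumerate}[(i)]
\item Solve the two LPs of Proposition \ref{prop:LS} for $\Gamma_n(p)$, obtaining $\sigma$ and $\tau$. Compute $p_t$ and $U_t$ on the tree of $\sigma$.
\item Before play, player 1 privately simulates $\sigma$ in the true state, up to the first $T$ with $U_T=u(p_T)$. At every stage she then plays a fixed optimal mixed action of the matrix game $M^{p_T}$.
\item Player 2 plays $\tau$ and restarts it every $n$ stages.
\end{enumerate}
\end{algorithm}

\begin{theorem}
Both strategies of Algorithm \ref{alg} guarantee the value within $2\epsilon$ in every $\Gamma_N(p)$ with $N\ge n/\epsilon$, and in every $\Gamma_\lambda(p)$ with $\lambda\le\epsilon/n$.
\end{theorem}

\begin{proof}
Given the simulated history, the actual play is independent of $k$. So player 1 obtains at least $\E u(p_T)=U_0\ge v_n(p)-\epsilon$ at every stage.

Player 2 pays at most $nv_n(p)$ in expectation on each complete block of $n$ stages. He therefore guarantees $v_n(p)+n/N$ in $\Gamma_N(p)$. In $\Gamma_\lambda(p)$, the smallest weight in a block is at least $1-n\lambda$ times every weight in that block. So he guarantees $v_n(p)+n\lambda$. In both cases the two guarantees differ by at most $2\epsilon$, and the value lies between them.
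\end{proof}

For fixed $d$ and $\epsilon$, the size of this computation is polynomial in $|K|$ and $|A|$. It does not depend on $N$ or $\lambda$.

The dual statement needs no finiteness except that of $B$. It concerns the expected stage payoffs of the mixed actions $y_t$.

\begin{theorem}\label{thm:approach}
Let $A$ be any nonempty set. Let $\mu$ map $A\times B$ into the unit ball of a real normed space, and extend it bilinearly. Let $\mathcal C$ be a convex set such that, for every finitely supported distribution $x$ on $A$, some $y\in\Delta(B)$ has $\mu(x,y)\in\mathcal C$. Then for every $N$ there are maps $y_t:A^{t-1}\to\Delta(B)$ such that, for all $a_1,\ldots,a_N$,
\[
\operatorname{dist}\Big(\frac1N\sum_{t=1}^N\mu(a_t,y_t),\ \mathcal C\Big)\le2\err(N,d).
\]
\end{theorem}

\begin{proof}
We may intersect $\mathcal C$ with the unit ball. Take a finite subset of $A$ and a finite set $K$ of linear functionals of norm at most $1$. Put $M(k,a,b)=(1+k(\mu(a,b)))/2$ and $w^k=(1+\sup_{\mathcal C}k)/2$. The hypothesis gives $u(p)\le\ip pw$ for all $p$. Hence $v_N(p)\le\ip pw+\err(N,d)$ for all $p$. The set $\mathcal Z_N$ is closed, convex and upward closed, so separation shows that it contains $w+\err(N,d)\mathbf 1$.

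Thus every finite collection of the constraints
\[
k\Big(\frac1N\sum_t\mu(a_t,y_t)\Big)-\sup_{\mathcal C}k\le2\err(N,d),
\]
indexed by $k$ and $a_1,\ldots,a_N$, can be met. The constraints are closed in the compact product space of strategies, so one strategy meets all of them. By the Hahn--Banach theorem, the supremum of the left side over $k$ is the distance to $\mathcal C$.
\end{proof}

\section{Case Study: Two Network Interdiction Problems}

In this section the informed player is a network, the state is its configuration, and the attacker blocks one of $d$ channels. The payoff is the throughput.

\subsection{The interdiction model}

Let $(K,p)$ be a finite probability space with a filtration $\F_0\subset\cdots\subset\F_N$, where $\F_0$ is trivial. Let $X_1,\ldots,X_N$ be maps from $K$ to $[0,1]^B$. They need not be adapted. A \emph{route} is a pair $(t,E)$, where $1\le t\le N$ and $E$ is an atom of $\F_t$. It works only in the configurations of $E$, and it loses the fraction $X_t(k)(b)$ of its traffic when channel $b$ is blocked:
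\[
M\big(k,(t,E),b\big)=\mathbf 1_{k\in E}\big(1-X_t(k)(b)\big).
\]

\begin{lemma}\label{lem:game}
Let $0<\delta\le1$. Suppose there are $\F_t$-measurable $\theta_t\in\Delta(B)$ such that $\ip{X_s}{\theta_t}\ge\delta$ in every state, for all $1\le s\le t\le N$. Then
\[
\err(N,d)\ge\frac\delta{1+\delta}-\frac1N\sum_{t=1}^N\E\max_b\E[X_t(b)|\F_{t-1}].
\]
\end{lemma}

\begin{proof}
Put $\pi=1/(1+\delta)\ge1/2$ and take any $q\in\Delta(K)$. A route with $q(E)\le\pi$ pays at most $\pi$. Suppose there are other routes. Their atoms intersect pairwise, so they are nested. Let $(t,E^*)$ be the one with the largest $t$, and let $y$ be the value of $\theta_t$ on $E^*$. Against $y$, each of these routes pays at most $1-\delta q(E^*)\le1-\delta\pi=\pi$. Hence $u\le\pi$ everywhere, and $\cav u(p)\le\pi$.

In $\Gamma_N(p)$, let the network play at stage $t$ the route $(t,E)$ with $k\in E$. Before stage $t$ the attacker's information about $k$ is $\F_{t-1}$. So the stage payoff is at least $1-\E\max_b\E[X_t(b)|\F_{t-1}]$. Average over $t$ and subtract $\pi$.
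\end{proof}

Since $u\le\pi$, the minimax theorem shows that the set $\{z\in\mathbb R^K:z\le\pi\mathbf 1\}$ satisfies the hypothesis of Theorem \ref{thm:approach}, for the vector payoff $(M^k)_{k\in K}$ and the supremum norm. No strategy guarantees a distance below $v_N(p)-\pi$. Hence both lower bounds below also hold for approachability.

\subsection{Information on many time scales}

\begin{theorem}\label{thm:low1}
For all integers $L\ge1$ and $Q\ge2$,
\[
\err(Q^L,d)\ge\frac1{L+1}-\frac{LQ}d .
\]
\end{theorem}

\begin{proof}
Let $N=Q^L$. The state consists of independent uniform channels $\xi_{j,i}\in B$, for $0\le j<L$ and $1\le i\le N+Q$. Let each $\xi_{j,0}$ be a fixed channel. The channel $\xi_{j,i}$ is revealed at stage $iQ^j$. That is, $\F_t$ is generated by the $\xi_{j,i}$ with $iQ^j\le t$. Let $X_t$ be the indicator of the set
\[
S_t=\{\xi_{j,i}:0\le j<L,\ t\le iQ^j<t+Q^{j+1}\}.
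\]
These $LQ$ variables are independent of $\F_{t-1}$, so $\E[X_t(b)|\F_{t-1}]\le LQ/d$.

Let $\theta_t$ choose $j$ uniformly and block $\xi_{j,\lfloor t/Q^j\rfloor}$. For $s\le t$, take the largest $j<L$ such that $[s,t]$ contains a multiple of $Q^j$. Then $t-s<Q^{j+1}$, by maximality if $j<L-1$, and because $t-s<N$ if $j=L-1$. So $i=\lfloor t/Q^j\rfloor$ satisfies $s\le iQ^j<s+Q^{j+1}$, and $\xi_{j,i}\in S_s$. Thus $\ip{X_s}{\theta_t}\ge1/L$, and Lemma \ref{lem:game} applies with $\delta=1/L$.
\end{proof}

\subsection{A slow polynomial rate}

The game above is useful only for $Q<d$, so its horizon is bounded when $d$ is fixed. In the next game the network profits from a fresh random sign at most stages, and each old sign must later become harmless. This is arranged by a term of mean zero that ends up negative at all later responses of the attacker.

\begin{theorem}\label{thm:low2}
For all integers $m\ge1$ and $Q\ge2$,
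\[
\err(Q^{m^2},4m+2)\ge\big(480\,m^2\,75^mQ^{3m}\big)^{-2}\ge Q^{-40m}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a tree of points.} Choose an ordered set $P$ of $Q^m$ points in the ball of radius $Q$ about the origin of $\mathbb R^m$, at mutual distances at least $1$. Such a set exists, because the unit balls around a maximal separated set cover the large ball.

A \emph{node} of depth $j\le m$ is a word $v=(v_1,\ldots,v_j)$ over $P$, and $v|i$ is its prefix of length $i$. The leaves, of depth $m$, are identified in lexicographic order with the stages $1,\ldots,N$, where $N=Q^{m^2}$. We say that $w$ is \emph{below} $v$ if $v$ is a prefix of $w$, possibly equal to it.

Let $\rho=1/(5Q)$ and $z_v=\sum_{i\le j}\rho^iv_i$. If $v$ has depth $j$ and $w$ is below $v$, then
\begin{equation}\label{eq:near}
|z_w-z_v|\le\frac{Q\rho^{j+1}}{1-\rho}\le\frac{\rho^j}4 .
\end{equation}
In particular $|z_w|\le1/4$. If a leaf $t$ is not below $v$, and the two words first differ at position $i\le j$, then
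\begin{equation}\label{eq:far}
|z_t-z_v|\ge\rho^i-2\cdot\frac{\rho^i}4\ge\frac{\rho^j}2 .
\end{equation}

\emph{Step 2: affine functions.} Write points of $\mathbb R^{2m+1}$ as $x=(z,h_1,\ldots,h_m,h_0)$ with $z\in\mathbb R^m$. Put $\phi_v=0$ at the root. For $v$ of depth $j\ge1$, put
\[
\phi_v(x)=3^{-j}\big(|z_v|^2-2\ip{z_v}z-h_j\big).
\]
Let $\zeta_1,\ldots,\zeta_N$ be independent uniform signs. The point $x_t$ of a leaf $t$ has coordinates
\[
z=z_t,\qquad h_j=|z_{t|j}|^2-2\ip{z_{t|j}}{z_t},\qquad h_0=\zeta_t .
\]
All of them lie in $[-1,1]$. For $v$ of depth $j\ge1$,
\[
\phi_v(x_t)=3^{-j}\big(|z_t-z_v|^2-|z_t-z_{t|j}|^2\big).
\]
With $\kappa=(75Q^2)^{-m}/8$, we have three properties.
\begin{enumerate}[(a)]
\item If $t$ is below $v$, then $\phi_v(x_t)=0$.
\item If $t$ is not below $v$ and $w$ is a child of $v$, then $\phi_w(x_t)\le\phi_v(x_t)$.
\item If $s\ne t$ are leaves, then $\phi_s(x_t)\ge2\kappa$.
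\end{enumerate}
Property (a) is immediate, and (c) follows from (\ref{eq:far}). For (b), inequalities (\ref{eq:near}) and (\ref{eq:far}) show that $|z_t-z_{t|j}|$ and $|z_w-z_v|$ are both at most $|z_t-z_v|/2$. Hence
\[
\phi_w(x_t)\le3^{-j-1}\cdot\tfrac94|z_t-z_v|^2=3^{-j}\cdot\tfrac34|z_t-z_v|^2\le\phi_v(x_t).
\]

\emph{Step 3: rare failures.} Let $q=1/(2mQ^m)$. Give each node $v$ other than the root a Bernoulli variable $\chi_v$ of mean $q$. These variables are independent of each other and of the signs. The state is the list of all $\chi_v$ and $\zeta_t$.

Call a leaf $t$ \emph{active} if $\chi_v=0$ for every earlier sibling $v$ of each of $t|1,\ldots,t|m$. The first leaf is always active, and each leaf is active with probability at least $1/2$. Put $R_t=0$ if $t$ is inactive. If $t$ is active, define the affine function
\begin{align*}
R_t(x)={}&\sum_{j=1}^m\frac{\chi_{t|j}}q\big(\phi_{t|j}(x)-\phi_{t|(j-1)}(x)\big)\\
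&-\phi_t(x)+\kappa(1-\zeta_th_0).
\end{align*}

We claim that, in every state,
\begin{equation}\label{eq:safe}
R_s(x_t)\le0\quad\text{for all active }s\le t.
\end{equation}
For $s=t$, all terms vanish by (a). For $s<t$, let $i$ be the first position at which the words differ. The summands with $j<i$ vanish by (a). The summand with $j=i$ vanishes because $s|i$ is an earlier sibling of $t|i$ and $t$ is active. The summands with $j>i$ are nonpositive by (b). The remaining two terms have a nonpositive sum by (c). This proves (\ref{eq:safe}).

Let $\mathcal G_t$ be generated by $\zeta_1,\ldots,\zeta_{t-1}$ and by those $\chi_v$ for which all leaves below $v$ come strictly before $t$. Let $\F_t$ be generated by $\mathcal G_t$ and $\zeta_t$. Then $\F_{t-1}\subset\mathcal G_t$, and whether $t$ is active is determined by $\mathcal G_t$. The variables $\zeta_t$ and $\chi_{t|j}$ are independent of $\mathcal G_t$. The sum in $R_t$ therefore telescopes in expectation, and for every fixed $x$,
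\begin{equation}\label{eq:gain}
\E[R_t(x)|\mathcal G_t]=\kappa\,\mathbf 1_{t\text{ is active}} .
\end{equation}

\emph{Step 4: the game.} Let $B$ consist of the $4m+2$ points $\pm(2m+1)e_i$ of $\mathbb R^{2m+1}$. Their convex hull contains $[-1,1]^{2m+1}$. Let $\theta_t\in\Delta(B)$ have barycenter $x_{t'}$, where $t'$ is the last active leaf up to $t$. It can be chosen $\F_t$-measurable.

For $b\in B$ and $v$ of depth $j$, we have $|\phi_v(b)|\le6m\,3^{-j}$. Hence
\[
|R_t(b)|\le6m/q+3m\le\bar R:=15m^2Q^m .
\]
Put $\delta=\kappa/(4\bar R)$ and $X_t(b)=\delta(1-R_t(b)/\bar R)\in[0,1]$. By (\ref{eq:safe}), $\ip{X_s}{\theta_t}\ge\delta$ for all $s\le t$. By (\ref{eq:gain}), $\E[X_t(b)|\F_{t-1}]$ does not depend on $b$, and its expectation is at most $\delta(1-\kappa/(2\bar R))=\delta-2\delta^2$. Lemma \ref{lem:game} gives
\[
\err(N,4m+2)\ge\frac\delta{1+\delta}-\delta+2\delta^2\ge\delta^2 .
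\]
This is the first inequality of the theorem. The second follows from $480\,m^2\,75^m\le2^{16m}$.
\end{proof}

Let $d\ge6$ and $m=\lfloor(d-2)/4\rfloor$. For $N\ge2^{m^2}$, take $Q=\lceil N^{1/m^2}\rceil\le N^{2/m^2}$. Monotonicity, Theorem \ref{thm:low2} and Theorem \ref{thm:direct} then give
\[
N^{-80/m}\le\err(N,d)\le6N^{-1/d}.
\]
For fixed $m$, the first bound of Theorem \ref{thm:low2} has order $N^{-6/m}$. So $\sqrt N\,\err(N,d)$ is unbounded for every $d\ge54$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Inequality (\ref{eq:up}) follows from (\ref{eq:snell}) and Theorems \ref{thm:direct} and \ref{thm:sqrt}. For the lower bounds, take $\epsilon_0=2^{-41}$.

For (\ref{eq:low1}), let
\[
L=\Big\lfloor\min\Big\{\frac1{5\epsilon},\sqrt{d/8}\Big\}\Big\rfloor\ge1,\qquad Q=\Big\lfloor\frac d{4L^2}\Big\rfloor .
\]
Then $Q\ge\max\{2,\lfloor6\epsilon^2d\rfloor\}\ge\sqrt{2+\epsilon^2d}$. Theorem \ref{thm:low1} gives $\err(Q^L,d)\ge1/(4L)>\epsilon$. Hence $\ln n\ge L\ln Q$, which proves (\ref{eq:low1}).

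For (\ref{eq:low2}), put $h=\log_2(1/\epsilon)$ and
\[
m=\min\Big\{\Big\lfloor\frac{d-2}4\Big\rfloor,\Big\lfloor\frac h{41}\Big\rfloor\Big\},\qquad Q=2^{\lfloor h/(41m)\rfloor}.
\]
Theorem \ref{thm:low2} gives $\err(Q^{m^2},d)\ge Q^{-40m}>\epsilon$. Hence $\log_2n\ge m^2\log_2Q\ge mh/82$, which proves (\ref{eq:low2}).

Parts (i)--(iii) follow by comparing the three inequalities. \hfill$\square$

\section{Future Work}

This paper determines the logarithm of the worst case horizon up to constants for $\epsilon\ge d^{-1/3}$ and for $\epsilon\le e^{-d}$. Between these ranges our bounds differ by a factor of order at most $\ln^{3/2}(d/\epsilon)$, and the exact dependence on $\ln(1/\epsilon)$ remains open. We also do not know the largest $d$ for which the error is $O(N^{-1/2})$; it is between $2$ and $53$. Finally, it would be useful to know whether a bound of the same kind survives when the player with $d$ actions also holds a bounded amount of private information.

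\end{document}
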